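# Integrating Random Sketches in Stages: A Sharp Cutoff and the Optimal Depth–Size Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integrated SVD of Chen, Chang, Huang, Chen, Lin and Wang combines $N$ Gaussian sketches of an $m\times n$ matrix through a Kolmogorov–Nagumo-type average of their $\ell$-dimensional ranges. A classical Kolmogorov–Nagumo mean can be computed in stages. We ask whether sketches can also be integrated in stages, and we determine the price for a matrix with one singular value above a flat tail. Pairwise integration does recover the leading singular vector. It does so abruptly, at depth $(\theta_*+o(1))\sqrt m$, with $\theta_*$ explicit. We then optimize over all binary trees and all merging rules based on inner products. Let $s$ be the variance ratio of a sketch, assumed larger than an absolute constant, and let $M=m/(s^2\ell)$. Recovery requires depth at least of order $\sqrt M$. From there up to depth $M/\log(m/\ell)$, the least number of sketches that suffices at depth $D$ is $\exp\{\Theta((M/D)\log(D^2/M))\}$.

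## 1. Introduction

Randomized SVD approximates the leading left singular subspace of $A\in\mathbb R^{m\times n}$ by the range of a sketch $Y=(AA^\top)^qA\Omega$, where $\Omega\in\mathbb R^{n\times\ell}$ is Gaussian. The integrated SVD (iSVD) of [1] draws $N$ sketches, with orthonormal bases $Q_{[i]}$, and keeps the leading $\ell$-dimensional eigenspace of $\sum_iQ_{[i]}Q_{[i]}^\top$. In [1] this subspace is shown to be consistent and is computed as a Kolmogorov–Nagumo-type average.

A classical Kolmogorov–Nagumo mean is decomposable: the mean of the means of equal groups is the mean of all the data. For sketches this would be useful, since processors could merge their results along a tree and pass on one $m\times\ell$ matrix each. The lifting map of [1], however, depends on a base point, so decomposability is lost. *Does integration in stages still work, and how many stages and sketches does it need?*

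Pairwise reduction is not our idea. As we recall, it appears as a fast approximate integrator in the follow-up work [2, 3]. The closest theory known to us is the following.

One round of projector averaging is analyzed in [4], and one round of Procrustes averaging in [5]. For a tree of truncated SVDs, Iwen and Ong [6] bound the Frobenius error by the optimal error times a factor exponential in the depth. Frequent Directions [7] can be merged without that factor. Both guarantees are relative to the whole tail, so for fixed $\ell$ they cannot locate a singular value within a constant factor of a long tail. Oja's iteration does locate it, in a number of sequential steps nearly linear in $m$ [8].

Price and Xun [9] prove that a mergeable summary that is accurate on all data with spectral ratio $s$ needs $\Omega(m^2/s^2)$ bits. That theorem concerns worst-case data. It does not decide the present question, where independent sketches are available without limit.

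We obtain the following results.

- Theorem 3.1 gives the exact critical depth of pairwise iSVD, the limiting accuracy at every smaller depth, and recovery at every larger depth.
- Theorem 4.1 is a nonasymptotic lower bound for trees of every shape. Each merge may use all inner products computed below it.
- Theorem 4.2 attains that bound with a weighted merge on unbalanced trees. Together they give the trade-off in Corollary 4.3.

Section 2 describes the algorithms and the model. Section 3 analyzes pairwise integration, Section 4 treats general trees, and Section 5 concludes. The proofs are in the Appendix.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. Positive constants $c,K$ may change from line to line and are absolute unless stated otherwise. We assume $n\ge m\ge2\ell+4$.

| Symbol | Meaning |
|---|---|
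| $u$ | leading left singular vector of $A$ |
| $s$ | $(\sigma_1/\sigma_2)^{4q+2}$ |
| $M,\ \delta$ | $M=m/(s^2\ell)$ and $\delta=\sqrt{\ell/m}=1/(s\sqrt M)$ |
| $N,\ D$ | number of sketches and depth of the tree |
| $Q_v$ | orthonormal $m\times\ell$ matrix held at node $v$ |
| $a_v,\ r_v$ | $Q_v^\top u$ and its squared length; $r$ is the value at the root |

## 2. Integration in Stages

Throughout, the singular values of $A$ satisfy $\sigma_1>\sigma_2=\dots=\sigma_m>0$. After scaling, the columns of each sketch are independent $\mathcal N(0,I+(s-1)uu^\top)$ vectors.

Given an integrated basis $Q$, the last steps of iSVD return $\widehat u=QQ^\top u/|Q^\top u|$ up to sign. Thus $r=|Q^\top u|^2=(\widehat u^\top u)^2$ is the square of the similarity used in [1]. For one sketch, the Sherman–Morrison formula and the law of an inverse Wishart quadratic form give
$$
r\overset d=\frac{sX}{sX+X'},\qquad X\sim\chi^2_\ell,\quad X'\sim\chi^2_{m-\ell}\ \text{ independent}.\tag{2.1}
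$$

### 2.1. Pairwise Integration

Let $C=Q_1^\top Q_2=SO$, where $S=(CC^\top)^{1/2}$ and $O$ is orthogonal. The eigenvalues of $Q_1Q_1^\top+Q_2Q_2^\top$ on its range are those of $I\pm S$. Its leading eigenspace has the orthonormal basis
$$
Q_+=(Q_1+Q_2O^\top)(2I+2S)^{-1/2}.\tag{2.2}
$$
This is exactly the integration of [1] for two inputs.

> **Algorithm 1. Pairwise iSVD.**
> 1. Draw $N=2^D$ sketches and orthonormalize each.
> 2. Repeat $D$ times: pair the current bases and replace each pair by (2.2).
> 3. Return the remaining basis.

### 2.2. General Merging Schemes

**Definition 2.1.** A *scheme* is a fixed rooted binary tree in which each node $v$ holds a matrix $Q_v$ and a record $\tau_v$, as follows.

- A leaf draws a fresh sketch $Y$ and factors it as $Y=Q_vT_v$, where $T_v=(Y^\top Y)^{1/2}$. Its record is $T_v$.
- A node with children $1,2$ computes $C_v=Q_1^\top Q_2$ and draws an independent seed $\xi_v$. Its record is $\tau_v=(\tau_1,\tau_2,C_v,\xi_v)$. It outputs $Q_v=[Q_1,Q_2]R_v$. Here $R_v\in\mathbb R^{2\ell\times\ell}$ is any measurable function of $\tau_v$ with
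$$
R_v^\top\Gamma_vR_v=I,\qquad\Gamma_v=\begin{pmatrix}I&C_v\\C_v^\top&I\end{pmatrix}.
$$

The rules may differ between nodes and may depend on $m,\ell,s$. Records have unlimited size. Algorithm 1, weighted geodesic averaging, merged truncated SVDs, Frequent Directions merges and block Oja updates are all of this form.

Let $\mathcal F_v$ be generated by $\tau_v$ and the vectors $a_w$ in the subtree of $v$. The next lemma describes one merge in any scheme.

**Lemma 2.2 (Law of one merge).** *At a node with children $1,2$, put $a=a_1$, $b=a_2$, $x=(a,b)$ and $L_a=(I-aa^\top)^{1/2}$. Almost surely $|a|,|b|<1$, and the following hold.*

*(a) $C=ab^\top+W$ with $W=L_aZL_b$. Here $Z$ is independent of $\mathcal F_1\vee\mathcal F_2$ and is distributed as the $\ell\times\ell$ corner of a Haar orthogonal matrix of order $m-1$.*

*(b) Put $p=(m-2\ell-2)/2$ and $p'=p+\ell/2$. Up to a constant depending only on $m,\ell$, the conditional density of $C$ is*
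$$
\frac{(\det\Gamma)^p\,(1-x^\top\Gamma^{-1}x)^p}{(1-|a|^2)^{p'}(1-|b|^2)^{p'}}\quad\text{on }\{\Gamma\succ xx^\top\}.
$$

*(c) $\|W\|\le\|Z\|$ and $E\exp\{\|Z\|^2/(K\delta^2)\}\le2$.*

## 3. Statistical Analysis of Pairwise Integration

Let $G$ be an $\ell\times\ell$ standard Gaussian matrix, and let $g_\ell=E\|G\|_*/\ell$ be its mean singular value. For example, $g_1=\sqrt{2/\pi}$.

**Theorem 3.1 (Cutoff).** *Fix $\ell\ge1$ and $s>1$, and put*
$$
\theta_*=\frac1{g_\ell}\log\frac s{s-1}.
$$
*Run Algorithm 1 with depth $D=D(m)$, and let $m\to\infty$.*

*(a) If $D/\sqrt m\to\theta<\theta_*$, then*
$$
\frac m\ell\,Er\longrightarrow\frac1{1-(1-1/s)e^{g_\ell\theta}}.
$$

*(b) If $\liminf D/\sqrt m>\theta_*$, then $Er\to1$.*

Thus the critical number of sketches is $2^{(\theta_*+o(1))\sqrt m}$. With $2^{o(\sqrt m)}$ sketches, the output is asymptotically no better than one sketch. For $\ell=1$, $s=4$ and $m=2^{19}$, the largest dimension tested in [1], the leading term $\theta_*\sqrt m$ is about $261$.

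By comparison, integration in one stage succeeds once $N/(m\log m)\to\infty$. Indeed, by (2.1) and symmetry, the mean projector has eigengap $(s-1+o(1))\ell/m$. The matrix Bernstein inequality [10] makes the sampling error $o_p(1/m)$ in spectral norm.

The last part of the transition is covered by the next lemma, which is uniform in $\ell$ and $s$.

**Lemma 3.2 (From weak to strong recovery).** *For $\mu_*,\epsilon\in(0,1)$ there are $L$ and $\delta_*>0$ with the following property. Suppose $\delta\le\delta_*$ and a scheme has $Er\ge\mu_*$. Then, for every $j\ge L$, pairwise integration of $2^j$ independent copies of it has $Er\ge1-\epsilon$.*

## 4. Depth versus Number of Sketches

### 4.1. A Lower Bound for All Schemes

**Theorem 4.1.** *There is an absolute constant $c>0$ such that the following holds for all $m,\ell$ and $s>1$. Suppose a scheme has $N$ leaves and depth at most $D$, where*
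$$
1\le D\le cM,\qquad\log N\le c\,\frac MD\log\Big(2+\frac{D^2}M\Big).\tag{4.1}
$$
*Then*
$$
Er\le\frac{2s\ell}m+3e^{-\sqrt M}.
$$

A single sketch already has $Er\approx s\ell/m$. Since $N\le2^D$, condition (4.1) holds for every scheme with $1\le D\le\sqrt{cM}$.

The proof shows that, after a truncation, $a_v$ is strongly log-concave given its record. The loss of curvature at a merge is governed by the top eigenvalue of a $2\times2$ matrix. The corresponding eigenvectors define a random walk down the tree whose entropy is at most $\log N$. This exchange between an eigenvalue and a cardinality is in the spirit of the bounds for subsets of the hypercube in [11].

### 4.2. A Weighted Merge

Fix $\zeta=K_0\delta$, where the absolute constant $K_0$ is chosen so that $E\|Z\|\le\zeta/4$.

> **Algorithm 2. Weighted merge with parameter $\beta\in(0,1/4]$.**
> 1. Compute the SVD $Q_1^\top Q_2=\sum_jc_je_jf_j^\top$.
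> 2. Draw independent signs $\epsilon_j$ with means $\min(c_j/\zeta,1)$, and put $O=\sum_j\epsilon_je_jf_j^\top$.
> 3. Return the orthonormal polar factor of $\alpha Q_1+\beta Q_2O^\top$, where $\alpha=\sqrt{1-\beta^2}$.

This is a randomized form of Procrustes alignment [5], and it costs $O(m\ell^2)$ operations. Biasing a sign linearly in an inner product is the device of the self-balancing walk [12], used here with the opposite bias.

**Theorem 4.2.** *There are absolute constants $s_0,K$ such that the following holds. If $s\ge s_0$, $M\ge1$ and $D\ge K(\sqrt M+\log(m/\ell))$, then some scheme of depth at most $D$ has $Er\ge0.99$ and*
$$
\log N\le K\Big(\frac MD+\log\frac m\ell\Big)\log\Big(2+\frac{D^2}M\Big).
$$
*The scheme uses only Algorithm 2 and (2.2), and depends only on $m,\ell,s,D$.*

Any fixed gap $\sigma_1/\sigma_2>1$ gives $s\ge s_0$ with a bounded exponent $q$.

### 4.3. Optimality and Remarks

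Let $N_*(D)$ be the least number of sketches in a scheme of depth at most $D$ with $Er\ge0.99$.

**Corollary 4.3 (Optimal trade-off).** *There are absolute constants $s_0,c,K$ such that, for $s\ge s_0$ and $K\sqrt M\le D\le M/\log(m/\ell)$,*
$$
c\,\frac MD\log\frac{D^2}M\ \le\ \log N_*(D)\ \le\ K\,\frac MD\log\frac{D^2}M .
$$

We note three consequences for fixed $\ell$ and $s$. First, the depth of Algorithm 1 is optimal up to a constant factor among all schemes. Second, when $s\ge s_0$, depth $m^\gamma$ with $1/2<\gamma<1$ costs $\exp\{\Theta(m^{1-\gamma}\log m)\}$ sketches. Third, Theorem 4.1 shows that recovery from polynomially many sketches requires depth $\Omega(m)$. With polynomial work, therefore, no scheme improves on the depth of Oja's sequential iteration by more than logarithmic factors.

## 5. Conclusions

Sketches can be integrated in stages, but the usual reduction tree of logarithmic depth gains nothing on the matrices considered here. Pairwise iSVD succeeds at an explicit depth of order $\sqrt m$. Additional depth reduces the number of sketches at the rate given by Corollary 4.3.

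The lower bound applies to any guarantee that covers these matrices. It concerns the schemes of Definition 2.1, and does not cover arbitrary encodings or merges that access $A$ or $\Omega$ again. The upper bounds are proved only for one singular value above a flat tail. General spectra, and the limit $D\to\infty$ at fixed $m$, remain open.

## Appendix

At a merge we write $t=|a||b|$, and a subscript $+$ refers to the output.

### A.1. Proof of Lemma 2.2

Apply an independent Haar orthogonal map fixing $u$ to all sketches below the second child. This preserves the joint law of the sketches, leaves the generators of $\mathcal F_2$ unchanged, and applies the same map to $Q_2$. The parts of $Q_1,Q_2$ orthogonal to $u$ are $V_1L_a$ and $V_2L_b$, where $V_1,V_2$ are orthonormal frames in $u^\perp$. This proves (a).

The density of $Z$ is proportional to $\det(I-Z^\top Z)^p$ on $\|Z\|<1$ [13, Ch. 7]. The Jacobian of $Z\mapsto C$ is $[(1-|a|^2)(1-|b|^2)]^{\ell/2}$, and
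$$
\Gamma-xx^\top=\operatorname{diag}(L_a,L_b)\begin{pmatrix}I&Z\\Z^\top&I\end{pmatrix}\operatorname{diag}(L_a,L_b).
$$
Taking determinants gives (b). Moreover $I-a_+a_+^\top=R^\top(\Gamma-xx^\top)R\succ0$. Hence $|a_v|<1$ at all nodes, by induction from (2.1).

Finally, $1/4$-nets of the unit sphere of $\mathbb R^\ell$ and the spherical cap bound give $P(\|Z\|>2z)\le2\cdot81^\ell e^{-(m-1)z^2/2}$. This implies (c). ∎

### A.2. Proof of Lemma 3.2

Put $S'=(C^\top C)^{1/2}=O^\top SO$. By (2.2),
$$
2r_+=a^\top(I+S)^{-1}a+b^\top(I+S')^{-1}b+2a^\top(I+S)^{-1}Ob.\tag{A.1}
$$
Write $a=|a|\hat a$ and $b=|b|\hat b$ with unit vectors $\hat a,\hat b$. Positive semidefinite matrices satisfy $\|P^{1/2}-P'^{1/2}\|\le\|P-P'\|^{1/2}$. Hence $S$ and $S'$ are within $\sqrt{2\|W\|}$ of $t\hat a\hat a^\top$ and $t\hat b\hat b^\top$, respectively.

Evaluating the quadratic form of $S=a(Ob)^\top+WO^\top$ at $\hat a$ then gives $|a^\top Ob-t|\le K\|W\|^{1/2}$. Substitution in (A.1) yields
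$$
|r_+-\Phi(r_1,r_2)|\le K\|W\|^{1/2},\qquad\Phi(r_1,r_2)=\frac{(\sqrt{r_1}+\sqrt{r_2})^2}{2+2\sqrt{r_1r_2}}.\tag{A.2}
$$

Consider the map on laws on $[0,1]$ that applies $\Phi$ to two independent copies. It is weakly continuous, and
$$
\Phi(r_1,r_2)-\frac{r_1+r_2}2=\frac{\sqrt{r_1r_2}\,(2-r_1-r_2)}{2+2\sqrt{r_1r_2}}\ge0.
$$
So the mean never decreases, and it increases strictly unless the law is supported on $\{0,1\}$. Since $\Phi(0,1)=1/2$, two steps strictly increase every mean in $(0,1)$.

We may assume $\mu_*\le1-\epsilon$. By compactness, the two-step increase has a positive minimum over laws with mean in $[\mu_*,1-\epsilon/2]$. Thus there is $L$ such that $L$ or more steps bring every mean at least $\mu_*$ to at least $1-\epsilon/2$.

By (A.2), Lemma 2.2(c) and uniform continuity of $\Phi$, the true mean stays within $\epsilon/2$ of this ideal mean for $2L$ steps when $\delta$ is small. This proves the claim for $L\le j\le2L$. For larger $j$, split it into blocks with lengths in $[L,2L]$. ∎

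### A.3. Proof of Theorem 3.1

Constants in this proof may depend on $\ell$ and $s$, and $m$ is large. At each level $a,b$ are i.i.d. Put
$$
\mu=E|a|^2,\qquad\nu=E|a|^4,\qquad h(a,b)=E[a^\top Ob\mid a,b],\qquad y=(a+Ob)/\sqrt2 .
$$
Then
$$
r_+=y^\top(I+S)^{-1}y,\qquad E|y|^2=\mu+Eh.\tag{A.3}
$$

**(i) The gain from alignment.** By orthogonal invariance of $Z$, we may take $a,b$ along the first coordinate axis. Let $E_{11}$ be the corresponding matrix unit, let $O(\cdot)$ denote the polar factor, and let $\phi_m$ be the density of $\sqrt mZ$. Then
$$
h=t\,\psi\Big(\frac{\sqrt m\,t}{\sqrt{(1-|a|^2)(1-|b|^2)}}\Big),\qquad\psi(z)=\int O_{11}(L_aGL_b)\,\phi_m(G-zE_{11})\,dG .
$$
The polar factor is odd and is the gradient of the convex function $\|\cdot\|_*$ at nonsingular matrices. Hence $\psi(0)=0$ and $\psi$ is nondecreasing. In particular, $0\le h\le t$.

We have $\phi_m\propto\det(I-G^\top G/m)^p$ and $|\partial_{11}\phi_m|\le K\|G\|_Fe^{-\|G\|_F^2/4}$. So $\partial_{11}\phi_m$ converges in $L^1$ to the corresponding derivative of the Gaussian density. As $(m,a,b,z)\to(\infty,0,0,0)$ jointly, it follows that
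$$
\psi'(z)\to E[O_{11}(G)G_{11}]=E\|G\|_*/\ell^2=g_\ell/\ell .
$$
Consequently
$$
h=(g_\ell/\ell+o(1))\sqrt m\,t^2\quad\text{uniformly for }|a|,|b|\le m^{-0.3}.\tag{A.4}
$$
Using monotonicity of $\psi$ as well, there is $\epsilon_0>0$ such that
$$
h\ge c\,t\min(\sqrt m\,t,1)\quad\text{for }|a|,|b|\le\epsilon_0.\tag{A.5}
$$

**(ii) Fourth moments.** We claim that $\nu\le25\mu^2$ until $\mu$ first exceeds a small constant $\mu_*$. By (2.1), initially $m\mu/\ell\to s$ and $\nu/\mu^2\to1+2/\ell$.

Assume the claim at one level. Then $E|a|^3E|b|\le\sqrt\nu\,\mu\le5\mu^2$. Since $0\le|y|^2-r_+\le(t+\|Z\|)(|a|^2+|b|^2)$, we obtain
$$
\mu_+\ge\mu+Eh-K\mu(\mu+m^{-1/2}).\tag{A.6}
$$
Thus $\mu_+\ge0.99\mu$ if $\mu\le\mu_*$. Also $r_+\le(|a|+|b|)^2/2$, so
$$
\nu_+\le\tfrac12\nu+2\sqrt\nu\,\mu+\tfrac32\mu^2\le24\mu^2\le25\mu_+^2 .
$$

**(iii) Below the cutoff.** Suppose $v=m\mu/\ell$ is at most a fixed constant, so that $\nu=O(m^{-2})$. The event $\{\max(|a|,|b|)>m^{-0.3}\}$ contributes at most $2m^{0.9}\nu\sqrt\mu$ to $Eh$. It contributes at most $2m^{1.1}\nu\mu$ to $E[\sqrt m\,t^2]$. Both bounds are $o(m^{-3/2})$, so (A.4) gives
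$$
Eh=(g_\ell/\ell)\sqrt m\,\mu^2+o(m^{-3/2}).
$$

Next, $|y|^2-r_+$ differs from
$$
y^\top Sy=\tfrac12a^\top Sa+\tfrac12b^\top S'b+a^\top Cb
$$
by at most $\|C\|^2|y|^2$, whose mean is $O(m^{-2})$. Also $E\,a^\top Cb=\mu^2$. The matrix absolute value is $\sqrt2$-Lipschitz in Frobenius norm [14]. Therefore
$$
\|S-(ZZ^\top)^{1/2}\|\le K\|C-Z\|\le K(|a|^2+|b|^2),
$$
and similarly for $S'$. By invariance, $E(ZZ^\top)^{1/2}=(g_\ell+o(1))m^{-1/2}I$. Hence
$$
E(|y|^2-r_+)=g_\ell\,\mu/\sqrt m+o(m^{-3/2}).
$$

Combining these estimates with (A.3) gives, uniformly for bounded $v$,
$$
v_+=v+m^{-1/2}\{g_\ell(v^2-v)+o(1)\}.
$$
This is a consistent Euler scheme for $v'=g_\ell(v^2-v)$, $v(0)=s$. The solution is the function in (a), and it blows up at $\theta_*$. The discrete Gronwall inequality proves (a).

**(iv) Above the cutoff.** Decrease $\mu_*$ if necessary. For $\mu\le\mu_*$, the Paley–Zygmund and Markov inequalities give
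$$
P(\mu/2\le|a|^2\le\epsilon_0^2)\ge\tfrac1{100}-\mu/\epsilon_0^2\ge\tfrac1{200}.
$$
By (A.5), $Eh\ge c\mu\min(\sqrt m\,\mu,1)$. So (A.6) gives constants $V_0,\mu_*$ such that
$$
\mu_+\ge\mu\{1+c\min(\sqrt m\,\mu,1)\}\quad\text{for }V_0/m\le\mu\le\mu_* .
$$

Fix $V\ge V_0$. By (a), $m\mu\ge V$ at some level below $\theta_*\sqrt m$. Passing from $m\mu\ge2^jV$ to $m\mu\ge2^{j+1}V$ takes at most $K(1+\sqrt m/(2^jV))$ levels, unless $\mu$ exceeds $\mu_*$ first. Hence $\mu\ge\mu_*$ at some level not exceeding
$$
(\theta_*+K/V)\sqrt m+K\log m,
$$
where $K$ does not depend on $V$. Taking $V$ large and applying Lemma 3.2 proves (b). ∎

### A.4. Proof of Theorem 4.1

If $D<\sqrt M$, then (4.1) and $\log N\le D$ give $\log N\le\sqrt{cM\log3}$. In that case (4.1) also holds with $(D,c)$ replaced by $(\sqrt M,\sqrt c)$. We may therefore assume $\sqrt M\le D\le cM$. Then $M\ge c^{-2}$ and, for small $c$, $\log N\le\sqrt M$. Put $\rho^2=32\delta$.

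**(i) The law given the record.** Fix a node $v$ and condition on $\tau_v$. Every $a_w$ in its subtree is then a linear function of the leaf vectors.

The polar decomposition of a Gaussian sketch, Lemma 2.2(b) and the chain rule show that the leaf vectors have joint conditional density proportional to $\exp(-\sum_w\Psi_w)$. The sum runs over the subtree. At a leaf,
$$
\Psi_w=-p'\log(1-|a_w|^2)-\tfrac12(1-1/s)|T_wa_w|^2 .
$$
At an internal node whose children have vectors $x=(a,b)$,
$$
\Psi_w=-p\log(1-x^\top\Gamma_w^{-1}x)+p'\log(1-|a|^2)+p'\log(1-|b|^2).
$$

Let $\mathcal K_v$ be the event that $|a_w|\le\rho$ for all proper descendants $w$ of $v$. Given $\tau_v$, this is a symmetric convex set of leaf vectors.

Put $\epsilon_w=\|C_w\|+\delta$ and $d_w=K_1\epsilon_w$, where the absolute constant $K_1\ge64$ is chosen in (ii). Define $\lambda_w=0$ at leaves and
$$
\lambda_w=\lambda_{\max}\begin{pmatrix}\lambda_1&d_w\\d_w&\lambda_2\end{pmatrix}+d_w^2\tag{A.7}
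$$
at a node with children $1,2$. Call $\tau_v$ *regular* if $\lambda_v\le1/(4s)$ and every leaf $w$ of its subtree satisfies
$$
2p'-(1-1/s)\|T_w\|^2\ge3m/(4s).\tag{A.8}
$$
Since $\lambda_w\ge\max(\lambda_1,\lambda_2,d_w)$, regularity passes to descendants and implies $\epsilon_w\le1/256$ throughout the subtree.

**(ii) Curvature.** Suppose $\tau_v$ is regular, and put $\kappa_v=3/(4s)-\lambda_v\in[1/(2s),1]$. Consider a perturbation of the leaf vectors, and let $z_w$ be the induced perturbation of $a_w$. We claim that on $\mathcal K_v$ the second directional derivative satisfies
$$
\partial^2\sum_w\Psi_w\ge m\kappa_v|z_v|^2.\tag{A.9}
$$

At a leaf this follows from (A.8). At an internal node write $z=(z_1,z_2)$, $\epsilon=\epsilon_v$ and $\omega=x^\top\Gamma^{-1}x$. On $\mathcal K_v$ we have $\max(|a|^2,|b|^2)\le\omega\le4\rho^2\le1/2$. Differentiate twice, and replace $1-|a|^2$ and $1-|b|^2$ by $1-\omega$ in the negative terms. This gives
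$$
\partial^2\Psi_v\ge\frac{2p\,z^\top\Gamma^{-1}z-2p'|z|^2}{1-\omega}+\frac{4p(x^\top\Gamma^{-1}z)^2-4p'\{(a^\top z_1)^2+(b^\top z_2)^2\}}{(1-\omega)^2}.
$$
Expanding $\Gamma^{-1}$ around $I$ gives
$$
\big|z^\top\Gamma^{-1}z-|z|^2\big|\le2\epsilon|z_1||z_2|+2\epsilon^2|z|^2\tag{A.10}
$$
and
$$
(x^\top\Gamma^{-1}z)^2\ge(a^\top z_1)^2+(b^\top z_2)^2-2\rho^2|z_1||z_2|-K\epsilon\rho^2|z|^2 .
$$
Since $2(p'-p)=\ell\le m\epsilon^2$ and $\rho^2\le32\epsilon$, we conclude that
$$
\partial^2\Psi_v\ge-Km(\epsilon|z_1||z_2|+\epsilon^2|z|^2),
$$
with $K$ independent of $K_1$.

By (A.7),
$$
\kappa_1|z_1|^2+\kappa_2|z_2|^2\ge\kappa_v|z|^2+2d_v|z_1||z_2|+d_v^2|z|^2 .
$$
Take $K_1\ge K+2$. The last two displays, the induction hypothesis and (A.10) bound the left side of (A.9) below by $m\kappa_vz^\top\Gamma^{-1}z$. Finally, $R^\top\Gamma R=I$ implies $|z_v|^2=|R^\top z|^2\le z^\top\Gamma^{-1}z$. This proves (A.9).

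Given a regular $\tau_v$ and $\mathcal K_v$, the joint density is thus $e^{-m|a_v|^2/(4s)}$ times an even log-concave function. The linear map from the leaf vectors to $a_v$ is onto, and marginals of log-concave functions are log-concave [15]. So the density of $a_v$ has the same form. An even log-concave function is nonincreasing along rays from the origin. Therefore, under this conditioning,
$$
|a_v|^2\ \text{ is stochastically dominated by }\ (2s/m)\chi^2_\ell.\tag{A.11}
$$

**(iii) Three likely events.** Let $\mathcal E_1$ be the event that (A.8) holds at all leaves. Standard Gaussian norm bounds and $N\le e^{\sqrt M}$ show that, with probability at least $1-e^{-\sqrt M}$, all leaves satisfy
$$
\|T_w\|^2\le m+K\sqrt{m(\ell+\sqrt M)}+Ks(\ell+\sqrt M)\le m+KM^{-1/4}m/s .
$$
For small $c$, this implies $\mathcal E_1$.

Let $\mathcal E_2$ be the event that there is no node $v$ at which $\tau_v$ is regular, $\mathcal K_v$ holds, and $|a_v|>\rho$. By (A.11),
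$$
P(\mathcal E_2^c)\le2N\,P(\chi_\ell^2>16\ell\sqrt M)\le2Ne^{-3\sqrt M}\le e^{-\sqrt M}.
$$

For the third event, put $X_w=(\|W_w\|+33\delta)/(K_2\delta)$. By Lemma 2.2 we can choose $K_2$ so that $E[e^{2X_w^2}\mid\mathcal F_1\vee\mathcal F_2]\le e$. Let $\eta<1/3$ be a small absolute constant, and define
$$
\Lambda=\frac D{\eta\sqrt M}\ge\frac1\eta,\qquad F(X)=\begin{cases}X^2/\log\Lambda,&X\le\Lambda^{1/4},\\X^2,&X>\Lambda^{1/4}.\end{cases}
$$
The conditional mean of $e^{F(X_w)}$ is at most $e^{1/(2\log\Lambda)}+e^{1-\sqrt\Lambda}\le1+K/\log\Lambda$.

Condition successively along each path from a leaf to the root, and take a union bound over the $N$ paths. With probability at least $1-e^{-\sqrt M}$, every path satisfies
$$
\sum_wF(X_w)\le KD/\log\Lambda+2\sqrt M.\tag{A.12}
$$
Call this event $\mathcal E_3$.

**(iv) The entropy bound.** We show that $\mathcal E_3$ and $\mathcal K_v$ imply $\lambda_v\le1/(4s)$. On $\mathcal K_v$, every internal node $w$ of the subtree has $\|C_w\|\le\|W_w\|+\rho^2$, and hence $d_w\le K\delta X_w$.

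At each such node, take a nonnegative unit leading eigenvector of the matrix in (A.7). Use its squared entries as the probabilities of moving to the two children, and let $\pi_w\le1/2$ be the smaller one. Write $\mathbf E$ for the mean over the resulting walk from $v$, with the data held fixed. Unrolling (A.7) gives
$$
\lambda_v=\mathbf E\sum_w\big(2d_w\sqrt{\pi_w(1-\pi_w)}+d_w^2\big).
$$
Let $H$ be the binary entropy. By the chain rule, $\mathbf E\sum_wH(\pi_w)$ is the entropy of the final leaf, so it is at most $\log N$.

For $X\ge0$ and $0\le\pi\le1/2$,
$$
X\sqrt\pi\le\frac{K\Lambda}{\log\Lambda}H(\pi)+\frac{\log\Lambda}\Lambda F(X).\tag{A.13}
$$
To verify this, use $H(\pi)\ge\pi\log(1/\pi)$ and consider three cases.

- If $X>\Lambda^{1/4}$, use $X\sqrt\pi\le\pi\Lambda/\log\Lambda+X^2(\log\Lambda)/\Lambda$.
- If $X\le\Lambda^{1/4}$ and $\pi\le1/\Lambda$, use $X\sqrt\pi\le\Lambda\pi+X^2/\Lambda$.
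- If $X\le\Lambda^{1/4}$ and $\pi>1/\Lambda$, use $X\sqrt\pi\le\Lambda^{3/4}\pi$.

Combine (A.12), (A.13), $X^2\le F(X)\log\Lambda$ and $s\delta=M^{-1/2}$ to get
$$
s\lambda_v\le K\Big\{\frac{\Lambda\log N}{\sqrt M\log\Lambda}+\frac{D+\sqrt M\log\Lambda}{\Lambda\sqrt M}+\frac{D+\sqrt M\log\Lambda}M\Big\}.
$$
Since $2+D^2/M\le\Lambda^2$, condition (4.1) bounds the first term in braces by $2c/\eta$. The second is at most $\eta+\eta\log(1/\eta)$, and the third is at most $2c/\eta$. Choosing first $\eta$ and then $c$ small gives $s\lambda_v\le1/4$.

**(v) Conclusion.** On $\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$, argue upward from the leaves. If $\mathcal K_v$ holds, then $\tau_v$ is regular by (iv) and $\mathcal E_1$. Hence $|a_v|\le\rho$ by $\mathcal E_2$.

Thus, outside an event of probability $3e^{-\sqrt M}$, the root has a regular record and $\mathcal K_{\rm root}$ holds. By (A.11), the event that both of these hold contributes at most $2s\ell/m$ to $Er$. Since $r\le1$, the theorem follows. ∎

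### A.5. Proof of Theorem 4.2 and Corollary 4.3

Put $J=10^4$. Call a scheme *$\mu$-good* if $Er\ge\mu$ and $Er^2\le J\mu^2$. By rotational invariance, these moments do not depend on $u$.

**(i) One merge.** We claim that there are absolute constants $K_3,\mu_*,c_1$ with the following property. Suppose
$$
K_3\zeta^2\le\mu\le\mu_*,\qquad\eta=\min(\mu/\zeta,1),\qquad\min(K_3\eta,\tfrac14)\le\beta\le\tfrac14.\tag{A.14}
$$
If two independent $\mu$-good schemes have means $\mu_1,\mu_2\le2\mu$, then their merge by Algorithm 2 is $\mu$-good and
$$
Er_+\ge\alpha^2\mu_1+\beta^2\mu_2+c_1\beta\eta\mu.\tag{A.15}
$$

We take $K_3\ge24$, so that $\zeta\le\sqrt\mu$ and $\beta\ge\eta/4$. We also have
$$
\sqrt\mu/\eta\le\max(K_3^{-1/2},\mu_*^{1/2}),\tag{A.16}
$$
and the right side can be made as small as we wish.

Let $\Pi$ be the Frobenius projection onto the unit ball of the spectral norm. It is odd, monotone and $1$-Lipschitz, and $E[O\mid C]=\Pi(C/\zeta)$. Since $W$ is conditionally symmetric,
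$$
h:=E[a^\top Ob\mid a,b]=E\big[\langle\Pi((ab^\top+W)/\zeta)-\Pi(W/\zeta),\,ab^\top\rangle\mid a,b\big].
$$
The integrand is nonnegative. With conditional probability at least $1/2$, we have $\|W\|\le\zeta/2$. On that event, $\Pi$ is the identity along the first $\min(t/\zeta,1/2)$ units of the segment from $W/\zeta$ to $(ab^\top+W)/\zeta$. Together with the Lipschitz bound and $|a^\top Ob|\le t$, this gives
$$
\tfrac14t\min(t/\zeta,1)\le h\le t\min(t/\zeta,1).\tag{A.17}
$$

Put $y=\alpha a+\beta Ob$. The Gram matrix of $\alpha Q_1+\beta Q_2O^\top$ differs from $I$ by at most $2\beta\|C\|\le1/2$. Hence
$$
\big|r_+-|y|^2\big|\le4\beta\|C\|\,|y|^2,\qquad\|C\|\le t+\|Z\|,\qquad|y|^2\le|a|^2+|b|^2.\tag{A.18}
$$

We have $E|y|^2=\alpha^2\mu_1+\beta^2\mu_2+2\alpha\beta Eh$. The Paley–Zygmund inequality gives $P(|a|^2\ge\mu/2)\ge1/(4J)$, and likewise for $b$. So $Eh\ge c\eta\mu$ by (A.17). The mean error in (A.18) is at most $K\beta\mu(\mu+\zeta)\le K\beta\mu^{3/2}$. Now (A.16) gives (A.15).

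For $Er_+^2$, write $|y|^2=w+2\alpha\beta\,a^\top Ob$, where $w=\alpha^2|a|^2+\beta^2|b|^2$. Then
$$
Ew^2\le(1-\beta^2)J\mu^2+8\beta^2\mu^2,\qquad E(a^\top Ob)^2\le4\mu^2 .
$$
By (A.17) and the Cauchy–Schwarz inequality,
$$
E[wh]\le2J\mu^2\min(\mu/\zeta,J^{-1/2}).
$$
By (A.18), $r_+^2\le(1+12\beta\|C\|)|y|^4$. Since $|a|,|b|\le1$, we also have $E[\|C\|\,|y|^4]\le KJ\mu^{5/2}$. Altogether,
$$
\frac{Er_+^2}{J\mu^2}\le1-\beta^2+\frac{24\beta^2}J+8\beta\min\Big(\frac\mu\zeta,\frac1{100}\Big)+K\beta\sqrt\mu .
$$
Each of the last three terms is at most $\beta^2/3$. For the middle one, either $\beta=1/4$ or $\beta\ge K_3\mu/\zeta$. For the last one, use (A.16) and $\beta\ge\eta/4$. This proves the claim.

**(ii) Doubling.** Assume (A.14), and let $\mathcal S$ be $\mu$-good. We build a $2\mu$-good scheme from copies of $\mathcal S$. If the mean of $\mathcal S$ is at least $2\mu$, there is nothing to do.

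Otherwise put $\mathcal S(0,j)=\mathcal S(i,0)=\mathcal S$. Let $\mathcal S(i,j)$ merge independent copies of $\mathcal S(i-1,j)$ and $\mathcal S(i-1,j-1)$, with weights $\alpha$ and $\beta$ respectively. Consider
$$
i\le d:=\lceil2/(c_1\beta\eta)\rceil,\qquad j\le k:=\lceil2\beta^2d\rceil .
$$

Suppose all these schemes had mean below $2\mu$. By (i), they would all be $\mu$-good. Unroll (A.15) along a walk that chooses the second child with probability $\beta^2$. By Markov's inequality, the walk from $(d,k)$ lasts $d$ steps with probability at least $1/2$. The mean of $\mathcal S(d,k)$ would then be at least $\mu+c_1\beta\eta\mu d/2\ge2\mu$, a contradiction.

Choose a scheme in the array with mean at least $2\mu$ and with $i$ minimal. By (i) it is $\mu$-good, and hence $2\mu$-good. It adds at most $K/(\beta\eta)$ levels. By Pascal's rule, the number of copies of $\mathcal S$ that it uses is at most
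$$
\sum_{j\le k}\binom dj\le\Big(\frac{ed}k\Big)^k\le\exp\Big\{K\frac\beta\eta\log\frac1\beta\Big\}.
$$

**(iii) Assembly.** Take $s_0$ large. For one sketch, (2.1) gives
$$
Er^2\le E(sX/X')^2\le4(s\ell/m)^2,\qquad Er\ge E(sX/X')-E(sX/X')^2\ge\frac{s\ell}{2m}=:\mu^{(0)}.
$$
So one sketch is $\mu^{(0)}$-good. Moreover $\mu^{(0)}\ge K_3\zeta^2$ and $\mu^{(0)}/\zeta=1/(2K_0\sqrt M)$.

Fix $\beta\le1/4$. Apply (ii) successively with
$$
\mu^{(j)}=2^j\mu^{(0)},\qquad\eta_j=\min(\mu^{(j)}/\zeta,1),\qquad\beta_j=\min\{\tfrac14,\max(\beta,K_3\eta_j)\}
$$
until $\mu^{(j)}>\mu_*$. This takes at most $K\log(m/\ell)$ rounds. Since $\delta\le1/s_0$, Lemma 3.2 then raises the mean to $0.99$ in a bounded number of levels.

Sum the geometric series over the rounds with $\eta_j<1$, and note that $\beta_j=1/4$ in the remaining rounds. This gives
$$
\text{depth}\le K_4\Big(\frac{\sqrt M}\beta+\log\frac m\ell\Big),\qquad\log N\le K\Big(\beta\sqrt M+\log\frac m\ell\Big)\log\frac1\beta ,
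$$
with an absolute $K_4\ge1$. The choice $\beta=2K_4\sqrt M/D$ proves Theorem 4.2.

In the range of Corollary 4.3, we have $\log(m/\ell)\le M/D\le\sqrt M/K$. So $M$ is large, and Theorem 4.2 gives the upper bound. Also $\log(m/\ell)\ge\log M\ge1/c$ when $K$ is large, so $D\le cM$. Since $2s\ell/m+3e^{-\sqrt M}<0.99$, Theorem 4.1 gives the lower bound. ∎
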